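# Shapley Beats Monte Carlo: A Sharper Characterization of Counterfactual Attribution in Online Advertising

Claude

*Autonomous unpublished manuscript*

Singal, Besbes, Desir, Goyal and Iyengar proved that their *counterfactual adjusted Shapley value* is the difference between two expectations of a "unique-uniform" path weight. Sampling from this formula takes order $\varepsilon^{-2}$ paths to reach error $\varepsilon$. We strengthen their characterization. For every $\delta\in(0,1]$, we give an exact formula in which the weight of each path shrinks by the factor $\delta$ in root mean square, at the price of about $\delta^{-2}$ coalition values. The new weights can be evaluated without going through these coalitions, and $\delta=1$ is the original theorem. As a consequence, we obtain an unbiased estimator whose running time is $\varepsilon^{-1-o(1)}$ times a fixed polynomial in the size of the Markov chain. The exponent of $\delta$ is optimal, and the exponent of $\varepsilon$ is optimal among algorithms that use sampled paths and coalition values. We also show that exact computation is #P-hard.

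*Key words:* online advertising, attribution, Markov chain, Shapley value, variance reduction, computational complexity

## 1. Introduction

A customer usually meets several ads before buying, and the advertiser must decide how much of the sale each ad earned. Singal et al. (2019) address this *attribution* problem in a Markovian model of the customer's journey. Their metric, the counterfactual adjusted Shapley value (CASV), compares an ad with showing no ad and averages the comparison over all coalitions of the other players, with the weights of Shapley (1953).

This average has exponentially many terms. The main result of Singal et al., their Theorem 2, turns it into an expectation over paths: divide each conversion equally among the distinct players on its path, and subtract what the player would have received in the counterfactual chain. CASV can therefore be estimated by simulation.

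Precision is expensive, however. CASV is a difference of two quantities that are close whenever an ad has a modest effect, and each further digit requires a hundred times more paths. We show that a sharper characterization reduces this factor, asymptotically, to ten.

### 1.1. Related literature

We first review methods for computing Shapley values and then the sources of our techniques.

**1.1.1. Computing Shapley values.** The closest works fall into three groups.

*Path formulas.* Equal-split formulas like that of Singal et al. appear in Chen and Teng (2017) and Shen et al. (2026) for influence in networks, where they are evaluated by sampling. Gudmundsson et al. (2026) compute such a value exactly on acyclic networks by counting paths of each length. Our chains may have cycles, so the length of a path does not determine its number of distinct players.

*Coalition sampling.* Sampling random orders has the Monte Carlo rate (Castro et al. 2009, Liben-Nowell et al. 2012, Maleki et al. 2013). Regression and control variates can reduce the variance considerably (Musco and Witter 2025, Witter et al. 2025, Li et al. 2026), by an amount that depends on how well a surrogate fits the game. To our knowledge, no earlier classical algorithm with polynomial dependence on the size of the chain has a worst-case rate better than $\varepsilon^{-2}$ for CASV. A near-quadratic speedup is available on a quantum computer (Montanaro 2015, Burge et al. 2024).

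*Lower bounds.* Wang and Jia (2023) prove an $\Omega(1/\varepsilon)$ query bound for the Banzhaf value of general bounded games. Our bound concerns games generated by user paths and also allows the algorithm to sample paths. Shen et al. (2026) prove #P-hardness for their influence game. Like them, we use the standard device of adding players and solving a linear system.

**1.1.2. Techniques.** Our formula is a control variate, for which the closest precedent is Witter et al. (2025). They fit a surrogate to the game, whereas we approximate the path weight, independently of the game. The approximation uses the integral of Owen (1972), geometric subsampling in the spirit of Flajolet and Martin (1985), multilevel differences (Giles 2008), and the truncation of Smolyak (1963). Reducing error by Richardson iteration with signed weights is an idea from derandomization (Ahmadinejad et al. 2020, Cohen et al. 2021, Pyne and Vadhan 2021). Our query bound combines random restrictions (Furst et al. 1984), the small-ball method (Koltchinskii and Mendelson 2015), and a Gaussian prior (Traub et al. 1988).

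### 1.2. Our approach and contributions

First, we extend the characterization of Singal et al. to a family of exact formulas with arbitrarily small path weights (Theorem 1). Each formula contains about $\delta^{-2}$ coalitions, yet the cost of evaluating its weight on a path grows more slowly than any power of $1/\delta$. This is our main result.

Second, we deduce an unbiased estimator of CASV whose total running time is nearly linear in $1/\varepsilon$ (Theorem 2). The bound holds for every absorbing chain, however long its paths are.

Third, we show that both exponents are optimal in a black-box sense (Theorem 3 and Corollary 1). When the chain is given explicitly, exact computation is #P-hard, and a polynomial dependence on $1/\varepsilon$ is necessary under the randomized exponential time hypothesis (Theorem 4).

*Outline.* Section 2 presents the model and Section 3 the existing estimators. Section 4 contains the characterization and the algorithm, and Section 5 the lower bounds. Section 6 concludes. The longer proofs are in the appendices.

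## 2. Model

We use the model of Singal et al. (2019).

### 2.1. Markovian model of user behavior

*States and actions.* There are $m$ transient states, two absorbing states (conversion and quit), and $n$ actions. Action 1 shows no ad. A user starts from a distribution $\lambda$ on the transient states. In state $s$, the advertiser takes action $a$ with probability $\beta_s^a$, and the user then moves to $s'$ with probability $p^a_{ss'}$. We call this chain $\mathcal M$.

*Players.* The state-action pairs are partitioned into $N\ge2$ players. In the *state-specific model* every pair is a player. In the *aggregated model* a player consists of all pairs with the same action. Theorems 1 and 2 hold for any partition.

*Counterfactual chain.* For a player $r$, the chain $\mathcal M_r$ gives each pair $(s,a)$ of $r$ the transition probabilities of $(s,1)$. Throughout, we fix $r$ and write $\Omega$ for the set of the other $N-1$ players.

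ASSUMPTION 1 **(Absorption)**. *In both $\mathcal M$ and $\mathcal M_r$, the user is absorbed with probability one from every state.*

### 2.2. The attribution problem

The *coalition value* $v_{\mathcal M}(X)$ is the conversion probability when every player outside $X$ sends the user to the quit state. If $T(\mathcal P)$ denotes the set of players on a path $\mathcal P$, then
$$v_{\mathcal M}(X)=\Pr\nolimits_{\mathcal P\sim\mathcal M}\big(\mathcal P\text{ converts and }T(\mathcal P)\subseteq X\big).\tag{1}$$
For $X\subseteq\Omega$, let $\Delta(X):=v_{\mathcal M}(X\cup\{r\})-v_{\mathcal M_r}(X\cup\{r\})$. The CASV of $r$ is
$$\psi_r:=\sum_{X\subseteq\Omega}\frac{|X|!\,(N-|X|-1)!}{N!}\,\Delta(X).\tag{2}$$
In upper bounds, we count arithmetic operations and draws of uniform random numbers at unit cost.

## 3. Current approaches and limitations

*Path sampling.* Let $w(\mathcal P):=1/|T(\mathcal P)|$ if $\mathcal P$ converts and contains $r$, and $w(\mathcal P):=0$ otherwise. Theorem 2 of Singal et al. states that
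$$\psi_r=\mathbb E_{\mathcal P\sim\mathcal M}[w(\mathcal P)]-\mathbb E_{\mathcal P\sim\mathcal M_r}[w(\mathcal P)].\tag{3}$$
One can replace both expectations by sample means.

*Coalition sampling.* The weights in (2) are the law of the set of players preceding $r$ in a uniformly random order. One can therefore average $\Delta$ over random orders.

Neither method improves on the Monte Carlo rate, even on very small networks.

**Example 1 (Both methods are quadratic).** Consider two states in a line, in the state-specific model. An ad is always shown, and showing no ad leads to quitting. The first ad, $r$, advances the user with probability $1/2$ and otherwise the user quits. The second ad always converts. Then $w(\mathcal P)$ under $\mathcal M$ and $\Delta(X)$ under a random order are both uniform on $\{0,1/2\}$. Either method needs $1/(16\varepsilon^2)$ samples to reach variance $\varepsilon^2$.

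## 4. Characterizing counterfactual adjusted Shapley value

We now combine coalitions and paths so that their errors multiply (Section 4.1), and then derive the algorithm (Section 4.2).

### 4.1. Characterization

For $U,X\subseteq\Omega$, write $u:=|U|+1$ and $\chi_X(U):=\mathbb I\{U\subseteq X\}$. A *coalition polynomial* of *size* $J$ is a list $(c_j,X_j)_{j\le J}$ of real numbers and subsets of $\Omega$. We identify it with the function $Q=\sum_jc_j\chi_{X_j}$. Since $\chi_X\chi_{X'}=\chi_{X\cap X'}$ and $\chi_\Omega=1$, sizes add under addition and multiply under multiplication. The function $u$ has size $N$, because
$$u=N-\sum_{x\in\Omega}\chi_{\Omega\setminus\{x\}}.\tag{4}$$
To each $Q$ we attach the path weight
$$\rho(\mathcal P):=w(\mathcal P)\,\big(1-u\,Q(U)\big),\qquad U=T(\mathcal P)\setminus\{r\}.$$

PROPOSITION 1 **(Trading path weight for coalitions)**. *For every coalition polynomial $Q$,*
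$$\psi_r=\sum_{j}c_j\Delta(X_j)+\mathbb E_{\mathcal P\sim\mathcal M}[\rho(\mathcal P)]-\mathbb E_{\mathcal P\sim\mathcal M_r}[\rho(\mathcal P)].\tag{5}$$

*Proof.* Let $\nu(U)$ be the probability of converting with $T(\mathcal P)=U\cup\{r\}$ under $\mathcal M$, minus the same probability under $\mathcal M_r$. Paths that avoid $r$ have equal probability in the two chains. Hence (1) gives $\Delta(X)=\sum_U\nu(U)\chi_X(U)$. In a random order, all of $U$ precedes $r$ with probability $1/u$, so $\psi_r=\sum_U\nu(U)/u$. It follows that
$$\psi_r-\sum_jc_j\Delta(X_j)=\sum_U\nu(U)\big(1/u-Q(U)\big),$$
which is (5). □

The difficulty is to find a $Q$ that is short, accurate, and much faster to evaluate than its size suggests. Set $\ell:=\log_2\log_2(4N)$ and
$$\kappa(N,\delta):=2^{\,C\left(\ell+\sqrt{\ell\log_2(1/\delta)}\right)},$$
where $C$ is a sufficiently large absolute constant. By the inequality of arithmetic and geometric means, for every $\eta>0$,
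$$\kappa(N,\delta)\le\delta^{-\eta}\,(\log_24N)^{C+C^2/(4\eta)}.\tag{6}$$

THEOREM 1 **(CASV equals few coalitions plus a small path weight)**. *Let $\delta\in(0,1]$ and $\kappa=\kappa(N,\delta)$. There is a random coalition polynomial $Q$ of size at most $\kappa\delta^{-2}$, whose law depends only on $N$ and $\delta$, with the following properties.*

1. ***Exactness***: *Identity (5) holds for every chain and every outcome of $Q$.*
2. ***Small weights***: *For every path $\mathcal P$, we have $\mathbb E_Q[\rho(\mathcal P)^2]\le\delta^2\,w(\mathcal P)^2$.*
3. ***Fast evaluation***: *$Q$ can be drawn and listed in $O(\kappa(N\delta^{-2}+N^2))$ operations. After that, $\rho(\mathcal P)$ can be computed from $T(\mathcal P)$ and the final state of $\mathcal P$ in $O(\kappa N^2)$ operations.*

*For $\delta=1$ we may take $Q=0$, and then (5) is (3).*

The full proof is in Appendix A.

*Proof sketch.* Suppose that $G$ is a rough approximation of $1/u$, with relative error $e=1-uG$. Then $G(1+e+\dots+e^{k-1})$ has relative error $e^k$. It expands into many coalitions, but its value at $U$ is determined by $G(U)$ and $u$. Used directly, this iteration loses a power of $N$ in every round, in part because of (4). We avoid the loss by constructing unbiased estimators of both $1/u$ and $u$ with only $O(\log N)$ terms. They let us split $e$ into levels, where each level doubles the size and halves the variance. We keep only the products whose total level is small. □

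**Remark 1 (All paths at once).** The direct iteration gives a uniform bound, with a worse dependence on $N$. Fix $k\ge1$. Let $G$ average $\chi_X$ over the predecessor sets $X$ of $r$ in $\lceil N^3\delta^{-2/k}\rceil$ independent random orders. By Hoeffding's inequality and a union bound, $|G(U)-1/u|\le\delta^{1/k}/N$ for all $U$, except with probability $2^Ne^{-2N}$. In that case $Q=G\sum_{j<k}(1-uG)^j$ satisfies $|\rho(\mathcal P)|\le\delta\,w(\mathcal P)$ for all paths simultaneously. Its size is $N^{O(k)}\delta^{-2}$.

### 4.2. Algorithms

We evaluate the first term of (5) exactly and sample the other two.

**Algorithm 1** Estimating CASV to error $\varepsilon\in(0,1)$

1. Set $\delta=\sqrt\varepsilon$ and $S=\lceil2/\varepsilon\rceil$.
2. Draw $Q=(c_j,X_j)_j$ as in Theorem 1 and compute every $\Delta(X_j)$.
3. Independently sample $\mathcal P_1,\dots,\mathcal P_S$ from $\mathcal M$ and $\mathcal P'_1,\dots,\mathcal P'_S$ from $\mathcal M_r$.
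4. Return $\hat\psi_r=\sum_jc_j\Delta(X_j)+\frac1S\sum_{i=1}^S\big(\rho(\mathcal P_i)-\rho(\mathcal P'_i)\big)$.

THEOREM 2 **(Nearly linear time in $1/\varepsilon$)**. *The estimator $\hat\psi_r$ is unbiased and has variance at most $\varepsilon^2$. With $\kappa=\kappa(N,\sqrt\varepsilon)$, it uses $O(\kappa/\varepsilon)$ coalition values, $O(1/\varepsilon)$ paths and $O(\kappa N^2/\varepsilon)$ further operations. Given the parameters of $\mathcal M$, it can be computed in*
$$O\big(\kappa\,Nm^2(m+n)/\varepsilon\big)$$
*operations in total. By (6), for every fixed $\eta>0$ this is $Nm^2(m+n)\,\varepsilon^{-1-\eta}$ up to a factor polylogarithmic in $N$.*

*Proof.* By (5), the estimator is unbiased conditionally on $Q$. Its variance is therefore the mean of its conditional variance, and Theorem 1 gives
$$\operatorname{Var}\hat\psi_r\le\frac{\delta^2}{S}\Big(\mathbb E_{\mathcal M}[w^2]+\mathbb E_{\mathcal M_r}[w^2]\Big)\le\frac{2\delta^2}{S}\le\varepsilon^2.\tag{7}$$
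The three counts also follow from Theorem 1. It remains to compute coalition values and to sample paths.

In either chain, let $P_X$ be the matrix of one-step probabilities between transient states using only the players in $X$. Let $p_X$ be the corresponding vector of one-step conversion probabilities. Assumption 1 makes $I-P_X$ invertible. The value of $X$ is $\lambda^\top(I-P_X)^{-1}p_X$, which takes $O(m^2(m+n))$ operations.

Of a path we need only its set of players and its final state. Suppose the user is at $s$ and has met the set of players $T$. The probability that the next pair used outside $T$ is $(s',a)$ equals $[(I-P_T)^{-1}]_{ss'}\beta^a_{s'}$. The probability of converting before any such pair is $[(I-P_T)^{-1}p_T]_s$. With the remaining probability the user quits first. We sample among these outcomes. If a new pair occurs, we add its player to $T$, sample its transition, and repeat. There are at most $N+1$ rounds, so one path costs $O(Nm^2(m+n))$ operations. The total follows from $N\le mn$. □

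**Remark 2 (Beyond Markov chains).** The Markov property is used only for the total operation count. The rest of Theorems 1 and 2 holds for any two laws of finite paths that agree on the paths avoiding $r$, with values defined by (1).

**Remark 3 (Counting only paths and coalitions).** If $Q$ simply averages $\chi_X$ over $S$ random orders, then $\mathbb E_Q[\rho^2]\le1/(4S)$, and the estimator has variance at most $1/(2S^2)$. Thus $O(1/\varepsilon)$ paths and coalition values suffice. Evaluating this $Q$ term by term, however, compares every path with every coalition and takes order $\varepsilon^{-2}$ time. Part 3 of Theorem 1 removes that cost.

## 5. Limits of further improvement

We call an algorithm *black-box* if it accesses $\mathcal M$ and its counterfactual chains only through *calls* that return an exact coalition value or an independent path. It may be randomized and adaptive, and its computation is unrestricted. The methods of Section 3 and Algorithm 1 are black-box.

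THEOREM 3 **(Black-box lower bound)**. *Fix an integer $d\ge2$. For a sufficiently large integer $g$, let $N_0=g^{d+1}$ and $\varepsilon=N_0^{-d-2}$. Suppose a black-box algorithm returns $\psi_r$ within $\varepsilon$, with probability at least $2/3$, on every aggregated model with $N=N_0+2$ actions. Then it makes more than $1/(N_0^3\,\varepsilon)$ calls in the worst case.*

The proof is in Appendix B. The loss $N_0^3$ does not depend on $d$, so no polynomial factor in $N$ can buy a better exponent.

COROLLARY 1 **(Both exponents are optimal)**. *Fix $K>0$ and $\eta\in(0,1)$. No black-box algorithm attains error $\varepsilon$ with probability $2/3$ on all aggregated models using $O(N^K\varepsilon^{-1+\eta})$ calls. Parts 1 and 2 of Theorem 1 cannot hold with size $O(N^K\delta^{-2+\eta})$.*

*Proof.* For the first claim, apply Theorem 3 with $\eta(d+2)>K+3$. For the second, run Algorithm 1 with such a polynomial, $\delta=\varepsilon^{2/(4-\eta)}$ and $S=\lceil6\delta^2/\varepsilon^2\rceil$. By the variance bound $2\delta^2/S$ in (7) and Chebyshev's inequality, its error is at most $\varepsilon$ with probability at least $2/3$. It makes $O(N^K\varepsilon^{-(4-2\eta)/(4-\eta)})$ calls, which contradicts the first claim. □

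Reading the transition probabilities does not remove the need for approximation. The *randomized exponential time hypothesis* asserts that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $y$ variables in time $O(2^{sy})$.

THEOREM 4 **(Hardness for an explicit chain)**. *In the state-specific model with two actions and rational probabilities, computing $\psi_r$ exactly is #P-hard under Turing reductions. Under the randomized exponential time hypothesis, there is $\alpha>0$ such that no algorithm returns $\psi_r$ within $\varepsilon$, with probability at least $2/3$, in time $\varepsilon^{-\alpha}$ times a polynomial in the input length.*

The proof is in Appendix C.

## 6. Conclusions and further research

The unique-uniform formula is the first member of a family of exact formulas for CASV. This family trades coalition values for path weight with the optimal exponent, and it gives a nearly quadratic speedup over simulation.

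Several questions remain. Our gain is asymptotic: the constants are large, and we have not tested the algorithm numerically. It concerns computation for a given chain, and leaves the statistical error of fitting the chain unchanged. We do not know whether the factor $\kappa$ can be removed from the running time. Finally, Theorem 3 uses chains with many states. For algorithms that read the whole chain, our results place the best exponent of $1/\varepsilon$ only between $\alpha$ (conditionally) and 1.

## Appendix A: Proof of Theorem 1

Notation introduced in an appendix is local to it.

*Proof.* Part 1 is Proposition 1, and $Q=0$ settles $\delta=1$. Let $\delta<1$. For part 2 we need $\|1-uQ(U)\|\le\delta$ for every $U\subseteq\Omega$, where $\|\cdot\|$ is the root mean square over the construction. All moments below are taken at an arbitrary fixed $U$. Put $h:=\lceil\log_2N\rceil$ and $H:=h+1$, so that $u\le N\le2^h$. The proof has five steps.

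**Step 1: A short estimator of $1/u$.** Let $I_i=(2^{-i-1},2^{-i}]$ for $0\le i<h$, and $I_h=[0,2^{-h}]$. Independently for each $i$, draw $p_i$ uniformly from $I_i$, and form $X_i$ by deleting each element of $\Omega$ independently with probability $p_i$. Set
$$F:=\sum_{i=0}^h|I_i|\,\chi_{X_i}.$$
Then $F$ has size $H$, and $\mathbb EF=\int_0^1(1-p)^{u-1}dp=1/u$. For $i<h$ we have $|I_i|\le p$ on $I_i$. Hence
$$\operatorname{Var}F\le\sum_{i=0}^h|I_i|\int_{I_i}(1-p)^{u-1}dp\le\int_0^1p(1-p)^{u-1}dp+4^{-h}\le\frac2{u^2}.$$
In particular, $\mathbb EF^2\le3/u^2$.

**Step 2: A short estimator of $u$.** Place the $N$ players uniformly at random on distinct leaves of a complete binary tree of height $h$. Call an internal node *branching* if both of its child subtrees meet $T:=U\cup\{r\}$. Every placement has exactly $u-1$ branching nodes.

For each depth $i=0,\dots,h-1$, draw an independent placement. Let $Y_i$ and $Y_i'$ be the sets of players below the two children of the leftmost node at depth $i$. Set
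$$E_i:=\mathbb I\{T\cap Y_i\ne\emptyset\}\,\mathbb I\{T\cap Y'_i\ne\emptyset\},\qquad Z:=1+\sum_{i=0}^{h-1}2^iE_i.$$
The indicator $\mathbb I\{T\cap Y\neq\emptyset\}$ equals $1$ if $r\in Y$, and $1-\chi_{\Omega\setminus Y}(U)$ otherwise. So $Z$ has size at most $4H$. By symmetry, $2^i\,\mathbb EE_i$ is the expected number of branching nodes at depth $i$, and therefore $\mathbb EZ=u$.

A union bound over ordered pairs of distinct elements of $T$ gives
$$\mathbb EE_i\le u(u-1)\frac{4^{h-i-1}}{2^h(2^h-1)}\le u^2\,4^{-i-1},$$
where we used $(u-1)/(2^h-1)\le u/2^h$. By independence, $\operatorname{Var}Z\le hu^2/4$.

**Step 3: Splitting the error into levels.** For $0\le t<h$, let $Z_t$ be the mean of $2^t$ copies of $Z$. All these copies are independent of each other and of $F$. Let $Z_h:=u$, written as in (4). For every $0\le t\le h$, the polynomial $Z_t$ has size at most $4H2^t$, mean $u$, and variance at most $hu^22^{-t}/4$. Define
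$$d_0:=1-Z_0F,\qquad d_t:=(Z_{t-1}-Z_t)F\quad(1\le t\le h).$$
Then $\sum_{t=0}^hd_t=1-uF$ identically. Each $d_t$ has mean zero and size at most $6H^22^t$. Moreover,
$$\mathbb Ed_0^2\le\mathbb EZ_0^2\,\mathbb EF^2\le3(1+h/4),\qquad\mathbb Ed_t^2\le\tfrac94\,h\,2^{-t}\quad(t\ge1).$$
Thus $\mathbb Ed_t^2\le3H2^{-t}$ for all $t$.

Fix an integer $b\ge1$ and put $B:=3H^32^b$. A *round* $(G,D_0,\dots,D_h)$ is the mean of $B$ independent copies of $(F,d_0,\dots,d_h)$. It satisfies
$$1-uG=\sum_{t=0}^hD_t,\qquad\|D_t\|\le\frac{2^{-(b+t)/2}}{H},\tag{8}$$
$$\operatorname{size}(G)\le3H^42^b,\qquad\operatorname{size}(D_t)\le18H^52^{b+t}.\tag{9}$$

**Step 4: The truncated iteration.** Fix $k\ge1$ and draw independent rounds $(G^i,D^i_0,\dots,D^i_h)$ for $i=1,\dots,k$. For $0\le i\le k$ and integers $L\le ib$, define
$$Q_{i,L}:=\begin{cases}0&\text{if }L\le0,\\ G^i+\sum_{t=0}^hD^i_t\,Q_{i-1,\,L-b-t}&\text{if }L>0.\end{cases}\tag{10}$$
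This is well defined, since $L>0$ forces $i\ge1$ and $L-b-t\le(i-1)b$. With $A:=21H^6$, we claim that
$$\|1-uQ_{i,L}\|\le2^{-L/2},\qquad\operatorname{size}(Q_{i,L})\le A^i\,2^{L+b}.\tag{11}$$

Both bounds are trivial for $L\le0$, which covers $i=0$. For $L>0$ we use induction on $i$. The identity in (8) gives
$$1-uQ_{i,L}=\sum_{t=0}^hD^i_t\,\big(1-uQ_{i-1,L-b-t}\big).$$
In each product, the first factor depends only on round $i$ and the second only on earlier rounds. The triangle inequality, independence and (8) yield
$$\|1-uQ_{i,L}\|\le\sum_{t=0}^h\frac{2^{-(b+t)/2}}H\,2^{-(L-b-t)/2}=2^{-L/2}.$$
By (9),
$$\operatorname{size}(Q_{i,L})\le3H^42^b+\sum_{t=0}^h18H^52^{b+t}A^{i-1}2^{L-t}\le A^i\,2^{L+b}.$$
This proves (11).

**Step 5: Parameters and running time.** Put
$$\Lambda:=\lceil2\log_2(1/\delta)\rceil,\qquad a:=\log_2A,\qquad k:=\big\lceil\sqrt{\Lambda/a}\,\big\rceil,\qquad b:=\lceil\Lambda/k\rceil,$$
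and let $Q:=Q_{k,kb}$. Since $kb\ge\Lambda$, (11) proves part 2.

Let $\kappa_0:=A^k2^b$. We have $ak\le\sqrt{a\Lambda}+a$, $b\le\sqrt{a\Lambda}+1$ and $a=O(\ell)$. Hence $\kappa_0^3\le\kappa$ once $C$ is large enough. Since $kb\le\Lambda+k-1$ and $2^\Lambda\le2\delta^{-2}$,
$$\operatorname{size}(Q)\le\kappa_02^{kb}\le\kappa_0\,2^k\delta^{-2}\le\kappa\delta^{-2}.$$

One copy of $(F,Z_0,\dots,Z_{h-1})$ is described by $O(HN)$ sets. Each set can be drawn, or tested against $U$, in $O(N)$ operations. To evaluate $Q(U)$, we first compute the numbers $F(U)$ and $Z_t(U)$ in all $kB$ copies, and from them all $G^i(U)$ and $D^i_t(U)$. This costs $O(kBHN^2)$ operations. We then run (10) on these *numbers*, filling a table with at most $k^2b$ entries in $O(k^2bH)$ operations. The total is $O(\kappa N^2)$.

To list $Q$, we run (10) on lists instead. Drawing and expanding all rounds costs $O(kBH^2N^2)=O(\kappa N^2)$. By (11), the lists in the table have total length $O(\kappa_02^{kb})$, and each term costs $O(N)$ operations. This proves part 3. □

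## Appendix B: Proof of Theorem 3

*Proof.* Put $S:=N_0^{d-1}=g^{d^2-1}=1/(N_0^3\varepsilon)$, and $f(U):=1/(|U|+1)$ for $U\subseteq[N_0]$. Limits are taken as $g\to\infty$. The constants $c_1,c_2,c_3,q>0$ depend only on $d$. The proof has four steps.

**Step 1: Short polynomials miss $f$ on a constant fraction of sets.** Let $K:=2d^2$, $q:=9^{-K}/4$ and $\gamma:=c_2\,g^{d^2/2}N_0^{-d-1}$, with $c_2$ chosen below. We show that for large $g$, every coalition polynomial $Q$ on $[N_0]$ of size at most $S$ satisfies
$$\Pr\big(|f(U)-Q(U)|\ge\gamma\big)\ge q\qquad\text{for uniform }U\subseteq[N_0].\tag{12}$$

Each term of $Q$ is a multiple of $\mathbb I\{U\cap Y=\emptyset\}$ for some set $Y$. Except with probability $S2^{-\sqrt g}=o(1)$, all terms with $|Y|>\sqrt g$ vanish. It therefore suffices to prove the lower bound $\frac9{32}9^{-K}$ in (12) when every term has $|Y|\le\sqrt g$.

Split $[N_0]$ into $k:=g^d$ groups of size $g$, and draw $U$ in two stages. First, choose one *free* element uniformly from each group, independently, and decide the membership of all other elements by fair coins. Let $b$ be the number of these other elements that fall in $U$. Second, decide the membership $x\in\{0,1\}^k$ of the free elements by fair coins.

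A given $Y$ contains at least $K$ free elements with probability at most $(|Y|/g)^K\le g^{-d^2}$. So with probability $1-o(1)\ge1/2$, every $Y$ has fewer than $K$ free elements and $b\ge N_0/3$. Fix such a first stage, and regard $f$ and $Q$ as functions of $x$. Then $Q$ has degree less than $K$ and at most $S2^K$ nonzero Fourier coefficients.

We have $f(x)=\int_0^1t^{b+|x|}dt$. The Fourier coefficient of $f$ on any set of $d$ coordinates is therefore
$$\int_0^1t^b\Big(\frac{1-t}2\Big)^d\Big(\frac{1+t}2\Big)^{k-d}dt\ \ge\ 2^{-d}\int_0^1t^{N_0}(1-t)^d\,dt\ \ge\ c_1N_0^{-d-1}.$$
Since $S=k^d/g$, Parseval's identity gives, for a suitable $c_2$,
$$\|f-Q\|_2\ge c_1N_0^{-d-1}\Big(\tbinom kd-S2^K\Big)^{1/2}\ge5\gamma.$$

The polynomial $\tilde f(x):=\sum_{j<K}(-|x|)^j/(b+1)^{j+1}$ satisfies $|f-\tilde f|\le(3/g)^K$. This is at most $\gamma$ for large $g$, because $2d^2>(d+1)^2-d^2/2$ when $d\ge2$. Thus $P:=\tilde f-Q$ has degree less than $K$ and $\|P\|_2\ge4\gamma$.

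Bonami's lemma states that $\mathbb EP^4\le9^K(\mathbb EP^2)^2$ for polynomials of degree at most $K$ in uniform bits (O'Donnell 2014, Chapter 9). By the Paley–Zygmund inequality, $|P|\ge\|P\|_2/2\ge2\gamma$ with probability at least $\frac9{16}9^{-K}$. On that event $|f-Q|\ge\gamma$. Multiplying by the probability of the first stage proves (12).

**Step 2: A small family of sets has the same property.** Let $R:=N_0^2S$. We show that there are sets $U_1,\dots,U_R$ such that every $Q$ of size at most $S$ satisfies
$$|f(U_j)-Q(U_j)|\ge\gamma\quad\text{for at least }qR/2\text{ indices }j.\tag{13}$$

We use two standard facts (Devroye et al. 1996, Chapters 12 and 13).

- As $\varphi$ ranges over a vector space of dimension $D$, the events $\{\varphi\ge0\}$ cut out at most $(R+1)^D$ subsets of any $R$ points.
- Suppose a class of events cuts out at most $s$ subsets of any $R$ points. Then, in $R$ independent samples, all empirical frequencies are within $t$ of their probabilities, except with probability $8s\,e^{-Rt^2/32}$.

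There are at most $2^{N_0S}$ choices for the coalitions of $Q$. For each choice, the functions $\pm(f-Q)-\gamma$ lie in a space of dimension at most $S+2$. The events $\{|f-Q|\ge\gamma\}$ therefore have $s\le2^{N_0S}(R+1)^{2S+4}$, and so $\ln s=o(R)$. Taking $t=q/2$ and using (12), independent uniform sets satisfy (13) with positive probability.

**Step 3: The chains.** The actions are the no-ad action, the ad $r$, and further ads indexed by $[N_0]$. For $\theta\in[0,1]^R$, the user enters one of $R$ disjoint branches uniformly at random. In branch $j$ the user sees $r$, and then quits with probability $1-\theta_j$. Otherwise the user sees the ads of $U_j$ in successive states and converts. Every other action, including no-ad, is never taken and leads to quitting.

Let $\mathbf f:=(f(U_j))_{j\le R}$ and $\mathbf a_X:=(\mathbb I\{U_j\subseteq X\})_{j\le R}$. By (3) and (1),
$$\psi_r=\frac{\langle\mathbf f,\theta\rangle}R,\qquad v_{\mathcal M}(X)=\mathbb I\{r\in X\}\frac{\langle\mathbf a_X,\theta\rangle}R.$$
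Also, $v_{\mathcal M_{r'}}(X)=v_{\mathcal M}(X\setminus\{r'\})$ for every player $r'$. A path of any of these chains can be simulated by drawing $j$ and reading $\theta_j$.

An algorithm with at most $S$ calls can thus be simulated by at most $S$ adaptive linear queries to $\theta$, each along a vector $\mathbf a_X$ or a coordinate vector. We extend the simulation arbitrarily to $\theta\notin[0,1]^R$, keeping queries of this form and number.

Let $V$ be the span of the query vectors. Every vector of $V$ agrees, outside at most $S$ coordinates, with $(Q(U_j))_j$ for some $Q$ of size at most $S$. By (13), for large $g$,
$$\operatorname{dist}(\mathbf f,V)^2\ge\gamma^2(qR/2-S)\ge\gamma^2qR/4.\tag{14}$$

**Step 4: A Gaussian prior.** Let $\theta_j=\frac12+\sigma\xi_j$, where $\xi$ is a standard Gaussian vector and $\sigma:=1/(4\sqrt{\ln R})$. Then $\theta\in[0,1]^R$ with probability at least $1-2/R$. A correct algorithm is therefore within $\varepsilon$ of $\langle\mathbf f,\theta\rangle/R$ with probability at least $2/3-o(1)$.

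Fix the random choices of the algorithm and of the simulation. Conditionally on the answers, $V$ and the projection of $\xi$ on $V$ are determined, and the projection of $\xi$ on $V^\perp$ is standard Gaussian. This follows by induction, because each query vector is determined by the earlier answers. By (14), $\langle\mathbf f,\theta\rangle/R$ is conditionally Gaussian with standard deviation at least
$$\frac{\sigma\gamma\sqrt q}{2\sqrt R}\ \ge\ c_3\,\varepsilon\sqrt{\frac g{\ln g}},$$
where we used $\gamma/\sqrt R=c_2\sqrt g\,\varepsilon$. Any output is therefore within $\varepsilon$ of it with probability $o(1)$. This contradiction shows that $S$ calls do not suffice. □

## Appendix C: Proof of Theorem 4

*Proof.* Take a directed graph with $k\ge2$ vertices and out-degrees at most $D$, where $D\ge1$. We recover its number of Hamiltonian paths from approximate values of CASV, in four steps.

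**Step 1: The chains.** Fix $j\in\{1,\dots,k\}$ and $0<z\le1/(2D)$. An ad is always shown, and showing no ad leads to quitting. The user passes through a line of $j$ states and then moves to a uniformly random vertex. From a vertex, the user moves to each out-neighbor with probability $z$, converts with probability $1/2$, and otherwise quits.

Let $r$ be the ad at the first state of the line, and $\psi(j,z)$ its CASV. Nobody converts in $\mathcal M_r$. Let $W_i(z)$ be the sum of $z^{\text{length}}$ over the walks that visit exactly $i$ distinct vertices. By (3),
$$\psi(j,z)=\frac1{2k}\sum_{i=1}^k\frac{W_i(z)}{i+j}.$$

**Step 2: Isolating the walks that visit every vertex.** Consider the partial fraction expansion
$$k\binom{2k}k\,\frac{\prod_{i=1}^{k-1}(x-i)}{\prod_{j=1}^k(x+j)}=\sum_{j=1}^k\frac{c_j}{x+j}.$$
The left side vanishes at $x=1,\dots,k-1$ and equals 1 at $x=k$. Hence
$$W_k(z)=2k\sum_{j=1}^kc_j\,\psi(j,z).$$
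Computing residues and bounding a trinomial coefficient by $3^{2k}$ gives
$$|c_j|=k\binom{2k}k\frac{(j+k-1)!}{j!\,(j-1)!\,(k-j)!}\le k\,36^k.$$

**Step 3: Isolating the shortest such walks.** Write $B(z):=z^{1-k}W_k(z)=\sum_{l\ge0}b_lz^l$. Then $b_0$ is the number of Hamiltonian paths, and $0\le b_l\le kD^{k+l}$. Put
$$J:=\lceil\log_2(8kD^k)\rceil,\qquad z_i:=\frac{J+i}{44DJ}\in\Big[\frac1{44D},\frac1{22D}\Big]\quad(1\le i\le J).$$
The Lagrange weights for extrapolating from these nodes to 0 are $L_i=\prod_{l\ne i}(J+l)/(l-i)$, where $l$ ranges over $1,\dots,J$. They satisfy
$$\sum_{i=1}^J|L_i|\le\sum_{i=1}^J\frac{(2J)^{J-1}}{(i-1)!\,(J-i)!}=\frac{(4J)^{J-1}}{(J-1)!}\le(4e)^J\le11^J.$$
Extrapolation is exact in degrees below $J$. At each node, the remaining terms of $B$ sum to at most $2kD^k22^{-J}$. Therefore
$$\Big|\sum_{i=1}^JL_iB(z_i)-b_0\Big|\le2kD^k2^{-J}\le\frac14.$$

An error of $\varepsilon$ in each $\psi(j,z_i)$ changes this sum by at most $\varepsilon\cdot11^J(44D)^k\cdot2k^336^k$. This is at most $1/5$ when $\varepsilon=(2D)^{-C_0k}$, for a suitable absolute integer $C_0$. Rounding then recovers $b_0$ from $kJ$ values of CASV, on chains of polynomial encoding length.

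**Step 4: Conclusion.** Counting Hamiltonian paths is #P-hard (Valiant 1979). Taking $D=k$ proves the first claim.

By the sparsification lemma (Impagliazzo et al. 2001), the hypothesis remains true, with a smaller constant, when $y$ counts variables and clauses together. Apply the standard reduction from 3-SAT to directed Hamiltonian path (Sipser 2013, Section 7.5), keeping in each variable's row only the positions of the clauses in which it occurs. The resulting graph has $k=O(y)$ vertices and out-degrees at most 3.

Suppose an algorithm approximates CASV in time $\varepsilon^{-\alpha}$ times a polynomial. Taking medians of repeated runs makes all $kJ$ values accurate with probability at least $2/3$. With $D=3$, Step 3 then decides 3-SAT in time $6^{\alpha C_0k}\operatorname{poly}(k)$. For small enough $\alpha$, this contradicts the hypothesis. □
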